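# A short proof of subspace aware recovery of low rank and jointly sparse matrices

Claude

*Autonomous unpublished manuscript*

*Abstract:* **We revisit the guarantee of Biswas, Poddar, Dasgupta, Mudumbai and Jacob for identifying a matrix of rank $r$ with $k$ nonzero rows, when its row space is known and groups of its columns are measured by different matrices. We give a proof of a few lines that uses no earlier recovery theorem. One change of basis leaves at most $k-r+1$ nonzero entries in every unknown column, and uniqueness then follows from the definition of spark. The proof allows any groups of rank $r$, and it needs only the optimal spark $2k-r+2$. This contains the published condition, spark at least $2k$, for all $r\ge2$. For $r=1$ we show that the published condition is too weak by one.**

## I. Introduction

Matrices with low rank and few nonzero rows are used to model dynamic MRI data. Each column is an image frame, and each measurement sees a single frame. Biswas et al. [1] recover such a matrix in two steps. Measurements common to all frames give the row space, and measurements that vary between groups of frames give the coefficients in that space. Their main result [1, Theorem 3] says that these coefficients are unique. It is argued there only for rank one, and it is restated without proof in [2, Theorem 5]. The journal paper [3] develops the scheme further.

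The closest general result concerns the multiple measurement vector (MMV) problem, where one matrix $\mathbf C$ measures every column. Chen and Huo [4] proved that a matrix $\mathbf P$ with $k$ nonzero rows is identifiable if $\operatorname{spark}(\mathbf C)>2k-\operatorname{rank}(\mathbf{CP})+1$. Davies and Eldar [5] replaced $\operatorname{rank}(\mathbf{CP})$ by $\operatorname{rank}(\mathbf P)$ and showed that the bound is optimal. The simplest earlier route to the main result that we know reduces it to an MMV problem and applies these theorems. We recall this reduction from [3] and claim no credit for it. Our accounts of the proofs in [3] and [4] are from memory.

We keep the reduction and replace the MMV theory by a single change of basis. The device is classical: it is the systematic form of a generator matrix, familiar from proofs of the Singleton bound [6]. In joint sparse recovery, the sparsity level $k-r+1$ appears in [7, Theorem 4.1(a)], and an identity block is used to build counterexamples in [5, Theorem 2]. Our contribution is to prove uniqueness directly with this device. The threshold itself is that of [4], [5].

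## II. Proposed Approach

All matrices are over $\mathbb F=\mathbb R$ or $\mathbb C$. A matrix is *$k$-jointly sparse* if it has at most $k$ nonzero rows. Its *spark* is the least number of nonzero entries in a nonzero null vector, or $\infty$ if there is no such vector.

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]\in\mathbb F^{n\times N}$ be $k$-jointly sparse and of rank $r$, where $1\le r\le k\le n$. The common and variable measurements of frame $i$ are
$$
\mathbf z_i=\boldsymbol\Phi\mathbf x_i,\qquad \mathbf y_i=\mathbf A_i\mathbf x_i. \tag{1}
$$
Section II-A covers the first step of [1] for completeness. The main proof, in Section II-B, does not depend on it.

### A. Recovery of the row space

Put $\mathbf Z=\boldsymbol\Phi\mathbf X$. The row space of $\mathbf Z$ lies in that of $\mathbf X$, so the two agree exactly when $\operatorname{rank}(\mathbf Z)=r$.

**Theorem 1.** *If $\operatorname{spark}(\boldsymbol\Phi)\ge k+1$, then $\operatorname{rank}(\mathbf Z)=r$. Otherwise $\operatorname{rank}(\mathbf Z)<r$ for some $k$-jointly sparse $\mathbf X$ of rank $r$.*

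*Proof.* Every vector in the column space of $\mathbf X$ has at most $k$ nonzero entries, so in the first case $\boldsymbol\Phi$ is injective on that space. In the second case, $\boldsymbol\Phi$ has a nonzero null vector supported in a set of $k$ indices. Extend it to $r$ independent vectors supported in that set, and choose $\mathbf X$ with their span as its column space. ∎

**Theorem 2.** *For fixed $\mathbf X$, we have $\operatorname{rank}(\mathbf Z)=r$ for almost every $\boldsymbol\Phi\in\mathbb F^{r\times n}$.*

*Proof.* We use the determinant argument indicated in [1]. Let the columns of $\mathbf U$ be an orthonormal basis of the column space of $\mathbf X$. The polynomial $\det(\boldsymbol\Phi\mathbf U)$ equals $1$ at $\boldsymbol\Phi=\mathbf U^H$, so it is nonzero almost everywhere. ∎

### B. Subspace aware recovery of $\mathbf X$

Let the rows of a known matrix $\mathbf Q\in\mathbb F^{r\times N}$ be a basis of the row space of $\mathbf X$. Then $\mathbf X=\mathbf P\mathbf Q$, where $\mathbf P\in\mathbb F^{n\times r}$ has rank $r$. The matrices $\mathbf P$ and $\mathbf X$ have their nonzero rows in the same positions.

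Let $I_1,\dots,I_p$ be groups of frames, and suppose that every frame in $I_j$ is measured by a matrix $\mathbf C_j$. Write $\mathbf X_j$ and $\mathbf Q_j$ for the submatrices with columns in $I_j$. The measurements and the stacked sensing matrix are
$$
\mathbf Y_j=\mathbf C_j\mathbf P\mathbf Q_j\quad(1\le j\le p),
\qquad
\mathbf C=\begin{bmatrix}\mathbf C_1\\ \vdots\\ \mathbf C_p\end{bmatrix}. \tag{2}
$$
When the groups partition the frames and $\mathbf A_i=\mathbf C_j$ for $i\in I_j$, this is the linear system (2) of [1] before vectorization.

**Theorem 3.** *Suppose that every $\mathbf X_j$ has rank $r$ and that*
$$
\operatorname{spark}(\mathbf C)\ge 2k-r+2. \tag{3}
$$
*Then $\mathbf P$ is the only $k$-jointly sparse solution of (2).*

*Proof.* Let $\mathbf P'$ be any such solution, so that $\mathbf C_j(\mathbf P-\mathbf P')\mathbf Q_j=\mathbf 0$ for all $j$. Since $\mathbf X_j=\mathbf P\mathbf Q_j$ has rank $r$, the $r$ rows of $\mathbf Q_j$ are independent. Cancelling $\mathbf Q_j$ gives $\mathbf C(\mathbf P-\mathbf P')=\mathbf 0$.

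Let $\mathbf T$ consist of $r$ independent rows of $\mathbf P$. The matrix $\mathbf P\mathbf T^{-1}$ has at most $k$ nonzero rows, and $r$ of them form the identity matrix. So each of its columns has at most $k-r+1$ nonzero entries, while each column of $\mathbf P'\mathbf T^{-1}$ has at most $k$. Each column of $(\mathbf P-\mathbf P')\mathbf T^{-1}$ is therefore a null vector of $\mathbf C$ with at most $2k-r+1$ nonzero entries. By (3) it is zero, and hence $\mathbf P'=\mathbf P$. ∎

*Relation to the published statement.* In [1, Theorem 3] the groups are consecutive blocks of $r$ frames, $\operatorname{spark}(\mathbf X)=r+1$, and $\operatorname{spark}(\mathbf C)\ge2k$. The condition on $\mathbf X$ makes any $r$ columns independent, so every $\mathbf X_j$ has rank $r$.

- For $r\ge2$ we have $2k\ge2k-r+2$, and the published statement follows.
- For $r=1$, condition (3) asks for spark at least $2k+1$. The statement with $2k$ is false, by Example 1 below.
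- If the published condition is read as "any $2k$ columns are independent", then it implies (3) for every $r\ge1$.

*Comparison with the MMV route.* After the cancellation, the usual single vector argument needs spark at least $2k+1$, so it does not reach even the published threshold. The MMV route gains the extra $r-1$ in two stages. It first proves $\operatorname{rank}(\mathbf{CP})=r$ [5, Lemma 1]. It then uses the dimension count of [4]. That count splits the two supports into shared and unshared parts, and bounds the nullity of the corresponding submatrix of $\mathbf C$ from above and below. The proof above needs neither stage, since the gain of $r-1$ is just the number of zeros in a column of the identity matrix.

### C. Effect of the sampling pattern

The groups enter the proof only when $\mathbf Q_j$ is cancelled. They may therefore be consecutive, periodic or shuffled. They may also overlap or differ in size, provided each has rank $r$. Example 3 shows that this rank condition cannot be dropped.

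### D. Measurements required

Since groups may overlap, the common measurements form one more group, which contains all frames and has sensing matrix $\boldsymbol\Phi$. Thus $\boldsymbol\Phi$ may be included in the stack in (3).

Fix $\mathbf X$, and suppose its frames are partitioned into groups of $r$ independent columns. Give $\boldsymbol\Phi$ exactly $r$ rows, and distribute $2k-2r+1$ rows among the $\mathbf C_j$ in any way. The enlarged stack has $2k-r+1$ rows. For almost every choice of its entries, all its minors are nonzero, so it satisfies (3). Also $\operatorname{rank}(\mathbf Z)=r$ almost everywhere, by Theorem 2.

Let $\mathbf X'$ be a $k$-jointly sparse matrix of rank at most $r$ with the same measurements. Its row space contains that of $\mathbf Z$, and so equals that of $\mathbf Q$. Hence $\mathbf X'=\mathbf P'\mathbf Q$ with $\mathbf P'$ $k$-jointly sparse, and Theorem 3 gives $\mathbf X'=\mathbf X$. The number of scalar measurements is
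$$
r(N+2k-2r+1)\le r(N+2k-r).
$$
The right side is the count given in [1]. That count is therefore sufficient for every $r\ge1$, including the rank one case.

## III. Algorithm

When $\operatorname{rank}(\mathbf Z)=r$ and the hypotheses of Theorem 3 hold, the following decoder is exact.

1. Take $r$ independent rows of $\mathbf Z$ as $\mathbf Q$.
2. Multiply each $\mathbf Y_j$ by a right inverse of $\mathbf Q_j$, and stack the results to obtain $\mathbf W=\mathbf{CP}$.
3. Find a $k$-jointly sparse $\mathbf P'$ with $\mathbf C\mathbf P'=\mathbf W$, and return $\mathbf P'\mathbf Q$.

Any such $\mathbf P'$ solves (2), so it equals $\mathbf P$. The last step can be done by searching over supports. Like [1, Theorem 3], our result concerns uniqueness and makes no claim about convex relaxations or noise.

## IV. Examples

Below, $\mathbf e_i$ is the $i$th coordinate vector.

**Example 1 (rank one).** Take $r=k=1$, $n=2$ and $N\ge2$. Let $\mathbf Q=[1\ \cdots\ 1]$, $\mathbf P=\mathbf e_1$, and $\mathbf A_i=[1\ \ 1]$ for all $i$. Then $\operatorname{spark}(\mathbf X)=2=r+1$ and $\operatorname{spark}(\mathbf C)=2=2k$. However, $\mathbf P'=\mathbf e_2$ gives the same measurements in (2).

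**Example 2 (optimality of (3)).** This adapts the construction of [5, Theorem 2]. Suppose $\operatorname{spark}(\mathbf C)\le2k-r+1\le n$, and let $\mathbf w$ be a sparsest nonzero null vector of $\mathbf C$. Cover its support by disjoint sets $S,J,S'$ of sizes $k-r+1$, $r-1$, $k-r+1$, chosen so that $\mathbf w_S\ne\mathbf 0$. Here $\mathbf w_S$ agrees with $\mathbf w$ on $S$ and is zero elsewhere. Let $\mathbf E$ have columns $\mathbf e_i$ for $i\in J$, and set
$$
\mathbf P=[\,\mathbf w_{S\cup J}\ \ \mathbf E\,],\qquad
\mathbf P'=[\,-\mathbf w_{S'}\ \ \mathbf E\,].
$$
Both matrices are $k$-jointly sparse, and $\mathbf P$ has rank $r$. Their difference is $[\,\mathbf w\ \ \mathbf 0\,]$, so they give the same measurements in (2) for every $\mathbf Q$.

**Example 3 (periodic data).** Take $r=k=2$ and $n=N=4$, with $\mathbf Q=[\,\mathbf I_2\ \ \mathbf I_2\,]$ and $\mathbf P=[\,\mathbf e_3\ \ \mathbf e_1\,]$. Let $\mathbf C_1$ and $\mathbf C_2$ be the upper and lower halves of $\mathbf I_4$, so that $\operatorname{spark}(\mathbf C)=\infty$. With groups $\{1,2\}$ and $\{3,4\}$, Theorem 3 identifies $\mathbf P$. With groups $\{1,3\}$ and $\{2,4\}$, each group has rank one and every measurement in (2) is zero. This is a small exact instance of the failure of periodic sampling observed in [1].

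## V. Conclusion

We proved the subspace aware recovery theorem by cancelling the known factors, normalizing $r$ rows of the coefficient matrix, and counting nonzero entries. The argument gives the optimal threshold $2k-r+2$ for any groups of rank $r$, and it corrects the rank one case of the original statement. With a single group, it also gives a short proof of the MMV uniqueness theorem of [4], [5].
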